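# Regular Coordinates for Curved Manifolds via Nonlinear Tangent Space Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for manifold learning usually assume that the manifold is intrinsically flat. In the paper introducing local tangent space alignment, Zhang and Zha also wrote down a nonlinear alignment objective, which they did not analyze. We show that this objective needs no flatness assumption. If a surface admits an immersion into the plane, then every minimizer is a nondegenerate coordinate system around every point, boundary included, with $C^{1,\alpha}$ bounds independent of the sample size. On a randomly sampled surface diffeomorphic to a sphere, where no immersion exists, near-optimal solutions make boundedly many small punctures and are globally one-to-one elsewhere. Both results hold in every dimension $d\ge2$ when the local errors are summed with exponent $d$. We also show that the optimal error detects whether an immersion exists and, for $d\ge3$, distinguishes the sphere from every closed manifold not homeomorphic to it.

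## 1. Introduction

Nonlinear dimension reduction assigns $d$ coordinates to each point of a sample lying near a $d$-dimensional manifold. The least one can ask of these coordinates is that they neither collapse the manifold nor fold it. On a curved manifold some distortion is unavoidable, and even this modest requirement is hard to guarantee.

Existing guarantees are mainly of two kinds. The first assumes that the manifold is flat, or treats curvature as a perturbation. This includes the theory of Isomap [1], of Hessian eigenmaps [5], and of local tangent space alignment (LTSA) [19, 20, 22]. The second allows curvature but changes the task. Laplace eigenfunctions give local charts [13], or embeddings that use more than $d$ coordinates [18], and convex combination maps parametrize a surface patch whose boundary has been placed in advance [6]. Less is known about learned encoders. Accurate ones exist off a set of small measure [14], and a bending-regularized loss has a continuum limit [4]. Neither result says that the minimizers are coordinate systems. Autoencoders have been observed numerically to puncture spheres [2].

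Our starting point is a remark in Section 4 of Zhang and Zha [22]. It proposes to measure the alignment error in the input space, by asking how well each neighborhood can be reconstructed from its coordinates by an affine map. The resulting objective has no boundary condition, repulsion term or determinant penalty. Writing $h$ for the neighborhood scale, we prove the following.

1) If the manifold admits any immersion into $\mathbb R^d$, then every minimizer is, up to an error $O(h^{1+\alpha})$, a uniformly regular immersion (Theorem 4.3). The curvature may be arbitrarily large.

2) If the manifold is diffeomorphic to a sphere, then near-optimal solutions are one-to-one outside boundedly many shrinking balls (Theorems 5.4 and 6.3).

3) The normalized optimal error is bounded exactly when an immersion exists, and is at least $c\log(1/h)$ otherwise. A closed manifold can attain the logarithmic order only if it is an orientable surface or a topological sphere (Theorem 5.3).

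To our knowledge these are the first guarantees of this kind for an alignment objective on general curved manifolds. They concern global optima, and we make no claim that a particular iteration finds one.

Several ideas are borrowed. The regularity proof adapts Morrey's comparison argument for two-dimensional harmonic maps [15] and Widman's hole filling [21]. The logarithmic cost of a defect is familiar from Ginzburg–Landau theory [3]. Lemma 5.1 belongs to the theory of affine manifolds [7, 16], and we include a direct proof. Related nondegeneracy results in second-gradient elasticity [12] use a determinant penalty and an exponent larger than $d$.

Section 2 formulates the problem and gives an example on which LTSA collapses. Section 3 turns discrete coordinates into a smooth map, and Section 4 proves its regularity. Sections 5 and 6 treat closed manifolds. Section 7 lists what remains open.

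## 2. Linear and Nonlinear Alignment

Let $M\subset\mathbb R^m$ be a compact connected smooth manifold of dimension $d\ge2$. Its boundary is smooth or empty, and in the second case $M$ is *closed*. Let $B(z,r)$ be the set of points of $M$ at Euclidean distance less than $r$ from $z$. Let $u_z(y)$ be the orthogonal projection of $y-z$ onto $T_zM\cong\mathbb R^d$.

An *immersion* is a map to $\mathbb R^d$ whose differential is everywhere invertible. Every manifold regularly parametrized by a domain in $\mathbb R^d$ has one, and so does every orientable surface with nonempty boundary.

The data are points $x_i\in\mathbb R^m$ near points $y_i\in M$, $i=1,\dots,N$, with neighborhoods $I_i$ consisting of $k$ indices each. Put
$$h=(k/N)^{1/d},\qquad \ell=\log(1/h),\qquad \|a\|_i^2=\frac1k\sum_{j\in I_i}|a_j|^2 .$$
For coordinates $T=[\tau_1,\dots,\tau_N]\in\mathbb R^{d\times N}$ define
$$\rho_i(T)=\min_{c\in\mathbb R^m,\;J\in\mathbb R^{m\times d}}\|x-c-J\tau\|_i,\qquad 
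\mathcal E(T)=\frac1N\sum_{i=1}^N\Big(\frac{\rho_i(T)}{h^2}\Big)^d. \tag{2.1}$$
For $d=2$, the quantity $kNh^4\mathcal E(T)$ is exactly the objective $E(J,T)$ of [22], minimized over $J$. For $d>2$ we have replaced the exponent $2$ by $d$.

Each $\rho_i$ is unchanged by an invertible affine map of the feature space. We call $T$ an *almost minimizer* if $\mathcal E(T)\le\inf\mathcal E+h^d$.

Fix $\Lambda\ge1$. The sample is *regular* if the following conditions hold.

- (R1) $|x_i-y_i|\le\Lambda h^2$.
- (R2) $I_i$ contains every $j$ with $|y_j-y_i|<h/\Lambda$, and no $j$ with $|y_j-y_i|\ge\Lambda h$.
- (R3) Every ball $B(z,r)$ with $\eta h\le r\le1$ contains between $Nr^d/\Lambda$ and $\Lambda Nr^d$ of the $y_j$.

The small constant $\eta=\eta(M,\Lambda)$ is fixed in Section 3. Throughout, the sample is regular and $h$ is sufficiently small. Positive constants $c,C$ depend only on $M$ and $\Lambda$ unless stated otherwise.

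In the *random model*, the $y_i$ are independent with a continuous positive density $p$, condition (R1) holds, and $I_i$ indexes the $k$ nearest neighbors of $x_i$, including $x_i$. We assume $k/\log N\to\infty$ and $k/N\to0$.

Chernoff's inequality, a union bound over a fine net and the Borel–Cantelli lemma give (R3) almost surely for large $N$, with a constant independent of $\eta$. Condition (R2) follows, so the sample is eventually regular for a suitable $\Lambda$. For closed $M$ the same argument gives more.

- (U) For each fixed $\varepsilon>0$, uniformly in $z$, every cube of side $\varepsilon h$ within distance $h/\varepsilon$ of the origin in the chart $u_z$ contains $(1+o(1))p(z)\varepsilon^dk$ sample points.

We use (U) only in Section 6.

**Example.** Linear alignment can fail on regular samples, by the mechanism identified in [9]. Sample the cylinder $S^1\times[0,H]\subset\mathbb R^3$ on a square grid. As neighborhoods use square blocks of small side $b$, shifted inward at the ends. By symmetry, the local principal coordinates are the height and $\sin(\theta-\theta_i)$, and the LTSA alignment matrix splits by angular frequency.

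On each row of a block, a nonzero frequency has relative squared distance at least $cb^4$ from the span of $1$ and $\sin(\theta-\theta_i)$. The corresponding eigenvalues are therefore at least $ckb^4$. Quadratic polynomials in the height have Rayleigh quotient at most $Ckb^4/H^4$. These constants are absolute.

For large $H$, the three lowest eigenvectors thus depend on the height alone, and LTSA sends every circle to a point. The cylinder is diffeomorphic to a planar annulus, so Theorem 4.3 rules out such behavior for nonlinear alignment.

## 3. Local Coordinates and Their Interpolation

We first extend $T$ to a map on $M$ by local linear regression. Let $s=h/(20\Lambda)$. Each ball $B(z,s)$ contains $d+1$ balls of radius $cs$ such that any choice of one point from each spans, in the chart $u_z$, a simplex of inradius at least $cs$. Fix $\eta=cs/h$. By (R3), every affine function $\varphi$ satisfies
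$$|\varphi(0)|+h|D\varphi|\le C\Big(\frac1k\sum_{y_j\in B(z,s)}|\varphi(u_z(y_j))|^2\Big)^{1/2}. \tag{3.1}$$

Take a maximal $s$-separated set $\{z_b\}$ in $M$. Take a smooth partition of unity $\chi_b$, supported in $B(z_b,2s)$, with $|\nabla^l\chi_b|\le Ch^{-l}$ for $l\le3$. Let $\varphi_b$ be the affine least squares fit of $\tau_j$ against $u_{z_b}(y_j)$ over $y_j\in B(z_b,s)$. The *coordinate map* of $T$ is
$$F=\sum_b\chi_b\,\varphi_b\circ u_{z_b}.$$
It is linear in $T$ and commutes with affine maps of the feature space.

Where $F$ is an immersion, put $\Gamma_F=(dF)^{-1}\nabla^2F$. This tensor is unchanged by invertible affine maps of the feature space. We measure local errors by
$$w_i=\Lambda+\frac{\rho_i}{h^2},\qquad w(z)=\min_{y_i\in B(z,s)}w_i,\qquad \mu(\mathcal U)=\frac1N\sum_{y_i\in\mathcal U}w_i^d .$$
Then $\mathcal E\le\mu(M)\le(\mathcal E^{1/d}+\Lambda)^d$. If $\mathcal U^+$ denotes the $h$-neighborhood of $\mathcal U$, condition (R3) gives
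$$(h\,w(z))^d\le C\mu(B(z,h)),\qquad \int_{\mathcal U}w^d\le C\mu(\mathcal U^+). \tag{3.2}$$

**Lemma 3.1.** *There is $\delta_0>0$ such that, if $\mu(B(z,h))\le\delta_0$, then $F$ is an immersion on $B(z,5s)$. With $A=dF(z)$, we have on this ball*
$$|A^{-1}\nabla^lF|\le Ch^{2-l}w(z),\qquad l=2,3,$$
*and*
$$\frac1k\sum_{y_j\in B(z,5s)}|A^{-1}(\tau_j-F(y_j))|^2\le Ch^4w(z)^2. \tag{3.3}$$
*In particular $|\Gamma_F(z)|\le Cw(z)$.*

*Proof.* Choose $i$ attaining $w(z)$. Composing its optimal reconstruction map with $u_z$ gives an affine map $L$ of $\mathbb R^d$ with
$$\|L\tau-u_z(y)\|_i\le h^2w(z).$$
The values of $F$ on $B(z,5s)$ use only sample points in $B(z,8s)$, and all of these belong to $I_i$.

The map $LF$ is the coordinate map of the values $L\tau_j$. By (3.1), the errors $L\tau_j-u_z(y_j)$ contribute at most $Ch^{2-l}w(z)$ to its $l$-th derivatives. On each relevant $B(z_b,2s)$, the map $u_z$ differs from an affine function of $u_{z_b}$ by a function with $l$-th derivatives $O(h^{2-l})$. Hence
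$$|\nabla^l(LF-u_z)|\le Ch^{2-l}w(z)\quad\text{on }B(z,5s),\qquad 0\le l\le3.$$
By (3.2), $hw(z)$ is small if $\delta_0$ is small. Then $LF$ is an immersion, and the linear part of $L$ is $(I+O(hw(z)))A^{-1}$. All the claims follow. ∎

There is a simple converse. Suppose $\tau_j=F_0(y_j)$ on $I_i$, where $F_0$ is an immersion with $|\Gamma_{F_0}|\le\gamma\le c/h$ on $B(y_i,2\Lambda h)$. Taylor's formula gives
$$w_i\le C(1+\gamma). \tag{3.4}$$
For every $T$ we also have $w_i\le C/h$, by taking $J=0$ in (2.1).

**Lemma 3.2.** *Let $F$ be a smooth immersion of a fixed compact connected $d$-manifold with smooth or empty boundary, and let $0<\alpha<1$. Suppose that $\int_{B(z,r)}|\Gamma_F|^d\le Kr^{\alpha d}$ for all balls. After an affine change of the feature space,*
$$\|F\|_{C^{1,\alpha}}+\sup|(dF)^{-1}|\le C,$$
*where $C$ depends only on the manifold, $K$ and $\alpha$.*

*Proof.* Morrey's growth theorem [8, Theorem 7.19] says that if $\int_{B(z,r)}|\nabla f|\le K'r^{d-1+\alpha}$ for all balls, then the $C^\alpha$ seminorm of $f$ is at most $CK'$. It holds up to a smooth boundary by reflection.

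Normalize so that $F(z_0)=0$ and $dF(z_0)$ is an isometry at some point $z_0$. For every unit covector $\xi$ we have $|\nabla\log|\xi\,dF||\le|\Gamma_F|$. The growth theorem gives $c\le|\xi\,dF|\le C$ everywhere, which bounds both $dF$ and its inverse. Now $|\nabla^2F|\le C|\Gamma_F|$, and the growth theorem applies to $dF$. ∎

## 4. Regularity of the Optimal Alignment

A bound on $\mathcal E$ does not by itself prevent defects, because ruining the coordinates on one neighborhood costs only $O(1)$. We therefore use optimality. If the error is small on an annulus, the coordinates inside can be replaced at a comparable cost.

Fix a small $r_0$ and a large $C_1$. Call $(z,r)$ *admissible* if $C_1h\le r\le r_0$ and either $z\in\partial M$ or $B(z,2r)$ misses $\partial M$.

**Lemma 4.1.** *There are $\delta\in(0,\delta_0]$ and $C_2\ge1$ with the following property. Let $T$ be an almost minimizer and let $(z,r)$ be admissible. If*
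$$a:=\mu\big(B(z,r)\setminus B(z,r/4)\big)\le\delta,$$
*then $\mu(B(z,r/4))\le C_2a$.*

*Proof.* Since $w_i\ge1$, we have $a\ge cr^d\ge ch^d$. In the interior case use the chart $u=u_z$. In the boundary case use a chart onto a half-space whose differential at $z$ is an isometry, and intersect all Euclidean sets below with that half-space. For small $r_0$, the charts distort distances by at most one percent. Write $u_j=u(y_j)$, and let $D$ denote differentiation in the chart.

*Choice of a sphere.* By Lemma 3.1 and (3.2), $F$ is an immersion on $\{0.3r\le|u|\le0.7r\}$. There the tensor $\Gamma=(DF)^{-1}D^2F$ satisfies
$$h|\Gamma|\le Ca^{1/d},\qquad\int|\Gamma|^d\le Ca. \tag{4.1}$$
Choose $t\in[0.4r,0.6r]$ such that $t\int_\Sigma|\Gamma|^d\le Ca$ on $\Sigma=\{|u|=t\}$. The sphere or hemisphere $\Sigma$ is connected because $d\ge2$. Normalize $T$ so that $F(u)=u$ and $DF=I$ at one point of $\Sigma$.

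Rescale the source and the target so that $t=1$. Then $\|\Gamma\|_{L^d(\Sigma)}\le Ca^{1/d}$. We have $|\nabla\log|DF||\le|\Gamma|$, and $W^{1,d}(\Sigma)\subset C^0(\Sigma)$ since $\dim\Sigma=d-1$. Hence $|DF|\le C$ on $\Sigma$, and $\|D^2F\|_{L^d(\Sigma)}\le Ca^{1/d}$. It follows that the value and the radial derivative of $F-\mathrm{id}$ have norm at most $Ca^{1/d}$ in $W^{2,d}(\Sigma)\times W^{1,d}(\Sigma)$.

*Extension.* If $\Sigma$ is a hemisphere, extend this pair to the whole sphere with comparable norm. With $q=d+1$, Sobolev embedding on $S^{d-1}$ gives
$$W^{2,d}\times W^{1,d}\subset W^{2-1/q,q}\times W^{1-1/q,q},$$
because $1/d>1/(d+1)$. The right side is the space of boundary values and normal derivatives of $W^{2,q}$ functions on the ball, and the trace map has a bounded right inverse [11, Theorem 1.5.1.2]. Our pair is therefore the trace of a function $\psi$ with $\|\psi\|_{W^{2,q}}\le Ca^{1/d}$. Note that $W^{2,q}\subset C^1$.

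Let $F'=\mathrm{id}+\psi$ inside $\Sigma$ and $F'=F$ outside, and undo the rescaling. The map $F'$ is $C^1$ and $W^{2,d}$ across $\Sigma$. Using (4.1) along radii outside $\Sigma$, we obtain on $\{|u|\le t+5\Lambda h\}$
$$|DF'-I|\le Ca^{1/d}\le\tfrac12,\qquad\int|D^2F'|^d\le Ca. \tag{4.2}$$

*Comparison.* Set $\tau_j'=F'(u_j)$ if $|u_j|<t$, and $\tau_j'=\tau_j$ otherwise. Only the errors with index in $\mathcal I=\{i:|u_i|<t+2\Lambda h\}$ can change.

For $i\in\mathcal I$, let $B_i$ be the chart ball of radius $2\Lambda h$ about $u_i$. By the Sobolev and Poincaré inequalities, $F'$ differs on $B_i$ from an affine map by at most
$$Ch^2\Big(h^{-d}\int_{B_i}|D^2F'|^d\Big)^{1/d}.$$
The linear part of this affine map is the mean of $DF'$, so its inverse is bounded. Also, $x_j$ is an affine function of $u_j$ on $I_i$ up to $O(h^2)$. Therefore
$$w_i(T')^d\le C+Ch^{-d}\int_{B_i}|D^2F'|^d+Ch^{-2d}\|\tau'-F'(u)\|_i^d .$$

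The last term involves only points with $|u_j|\ge t$, so it vanishes unless $u_i$ is within $2\Lambda h$ of $\Sigma$. In that case (3.2), (3.3) and (4.2) bound it by $Ch^{-d}\mu(B(y_i,2\Lambda h))$, and this ball lies in the annulus. Summing with (R3) gives
$$\frac1N\sum_{i\in\mathcal I}w_i(T')^d\le Ca.$$
Almost minimality now yields $\mu(B(z,r/4))\le C(a+r^d+h^d)\le C_2a$. ∎

**Corollary 4.2.** *There is $\alpha\in(0,1)$ such that every almost minimizer satisfies, for $z\in M$ and $h\le r\le R\le r_0$:*

*(a) if $\mu(B(z,R))\le\delta$, then $\mu(B(z,r))\le C(r/R)^{\alpha d}$;*

*(b) if $\mu(B(z,r))>\delta$, then $\mu(B(z,R))\ge c\log(R/r)-C$.*

*Proof.* Between the two balls one can place $\log_4(R/r)-C$ disjoint nested admissible annuli. Center them at $z$ for outer radii below $\frac12\operatorname{dist}(z,\partial M)$. Center them at the nearest boundary point for outer radii above $8\max(r,\operatorname{dist}(z,\partial M))$.

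In case (a), Lemma 4.1 shows that crossing each annulus inward multiplies the enclosed mass by at most $C_2/(C_2+1)$. In case (b), it shows that each annulus has mass at least $\delta/C_2$. ∎

**Theorem 4.3.** *Suppose that $M$ admits an immersion into $\mathbb R^d$. Then $\mathcal E$ attains its minimum, and $\min\mathcal E\le C$. Every minimizer can be normalized so that the $\tau_i$ have mean zero and identity covariance. Its coordinate map $F$ is then an immersion of all of $M$, and*
$$\|F\|_{C^{1,\alpha}}+\sup_M|(dF)^{-1}|\le C,\qquad\max_i|\tau_i-F(y_i)|\le Ch^{1+\alpha}.$$
*In particular,*
$$c|y_i-y_j|\le|\tau_i-\tau_j|\le C|y_i-y_j|\qquad\text{whenever}\quad Ch^{1+\alpha}\le|y_i-y_j|\le c.$$

*Proof.* Sampling a fixed immersion gives $\inf\mathcal E\le C$ by (3.4). Let $T$ be an almost minimizer, so that $\mu(M)\le C$. By Corollary 4.2(b), there is a constant $r_1>0$ with $\mu(B(z,r_1))\le\delta$ for all $z$. Part (a) then gives $\mu(B(z,r))\le Cr^{\alpha d}$ for $r\ge h$.

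Thus $w\le Ch^{\alpha-1}$, and Lemma 3.1 applies everywhere. The hypothesis of Lemma 3.2 follows from (3.2) for $r\ge h$, and from the pointwise bound for $r<h$. With the normalization of that lemma, $F$ satisfies the stated bounds. By (3.3),
$$\|\tau-F(y)\|_i\le Ch^{1+\alpha}\quad\text{for all }i. \tag{4.3}$$

By (3.1) and (4.3), the covariance of $\tau$ over each $I_i$ is at least $ch^2I$. The same reasoning on a ball of fixed small radius shows that the global covariance lies between $cI$ and $CI$. So passing to the normalization in the theorem changes only the constants.

For a fixed sample, the normalized almost minimizers form a bounded set on which all local covariances are bounded below. The objective is continuous on the closure of this set, and hence the minimum is attained.

Finally, let $T$ be a minimizer, with optimal reconstruction maps $g_i(\tau)=c_i+J_i\tau$. Fix $j$ and put
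$$g(\tau)=y_j+dF(y_j)^{-1}(\tau-F(y_j)).$$
If $j\in I_i$, then $\|x-g(\tau)\|_i\le Ch^{1+\alpha}$ by (4.3), so $\|g_i(\tau)-g(\tau)\|_i\le Ch^{1+\alpha}$. The local covariance bound implies
$$|J_iv|\ge c|v|\ \text{ for all }v,\qquad|g_i(F(y_j))-x_j|\le Ch^{1+\alpha}.$$
Suppose $|\tau_j-F(y_j)|$ exceeded a large multiple of $h^{1+\alpha}$. Replacing $\tau_j$ by $F(y_j)$ would then strictly reduce the error of every neighborhood containing $j$, which is impossible. ∎

The bound $\min\mathcal E\le C$ says that the $d$-th power mean of the reconstruction errors is $O(h^2)$. So optimizing the local reconstruction of the manifold automatically produces regular coordinates.

**Remark.** With boundary, global injectivity should not be expected. A flat disc can overlap itself when it is unrolled isometrically into the plane.

## 5. Global Coordinates on Closed Manifolds

A closed manifold has no immersion into $\mathbb R^d$, so defects must occur. We show that the coordinates around a defect nearly repeat themselves under a change of scale. Maps that repeat exactly are very rigid.

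**Lemma 5.1.** *Let $\mathcal D:\mathbb R\times S^{d-1}\to\mathbb R^d$ be a smooth immersion with $\mathcal D(t+P,\theta)=G\mathcal D(t,\theta)$, where $P>0$ and $G$ is an invertible affine map. Then $G$ has a fixed point $o$, and the eigenvalues of its linear part lie all inside or all outside the unit circle. Moreover, $\mathcal D$ is a finite covering of $\mathbb R^d\setminus\{o\}$, tending to $o$ at one end and to $\infty$ at the other.*

*Proof.* By periodicity, every continuous $G$-invariant function $\phi$ attains a maximum on the open set $\operatorname{Im}\mathcal D$.

Suppose $G$ has no fixed point. Then there is a real affine function $g$ with $g\circ G=g+1$. Composition with $G$ acts on the complex affine functions modulo $\operatorname{span}(1,g)$. This space is nonzero since $d\ge2$, so there is an eigenvalue $\lambda\ne0$.

- If $\lambda\ne1$, an eigenvector lifts to an $f$ with $f\circ G=\lambda f$. Put $\phi=|f|^2|\lambda|^{-2g}$.
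- If $\lambda=1$, there is a real $f\notin\operatorname{span}(1,g)$ with $f\circ G=f+ag+b$. Subtracting a suitable quadratic polynomial in $g$ from $f$ gives an invariant $\phi$.

Along lines on which $g$ is constant and $f$ is not, $\phi$ is strictly convex or nonconstant affine. It has no local maximum, a contradiction.

We may therefore take $G$ linear and $o=0$. If an eigenvalue has modulus one, let $\phi=|f|$ for a corresponding linear eigenfunction. If $|\lambda|>1>|\lambda'|$, let $\phi=|f|^a|f'|^b$, where $a,b>0$ and $|\lambda|^a|\lambda'|^b=1$. In both cases $\phi$ is invariant, positive on a dense set, and homogeneous of positive degree. It cannot attain a maximum on an open set. This proves the claim about eigenvalues.

The radial vector field of $\mathbb R^d$ pulls back under $\mathcal D$ to a periodic, and hence complete, vector field. Suppose $\mathcal D(z)=0$. The flow extends the local inverse near $0$ to a right inverse of $\mathcal D$ on all of $\mathbb R^d$. Its image is open and closed in the cylinder, so $\mathcal D$ is injective. But the translate of $z$ by $P$ is also a zero. Hence $\mathcal D$ omits $0$.

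The image of a fundamental domain is now compact in $\mathbb R^d\setminus\{0\}$, and the powers of $G$ move it to $0$ and to $\infty$. So $\mathcal D$ is a proper local diffeomorphism to $\mathbb R^d\setminus\{0\}$, and thus a finite covering. ∎

From now on $\varepsilon=10^{-3}$.

**Theorem 5.2.** *Let $M$ be closed, and let $T$ be an almost minimizer with $\mathcal E(T)\le K_0\ell$, where $K_0\ge1$ is fixed and constants may depend on it. There are at most $C$ disjoint balls, with centers $z_a$ and radii at most $h^\varepsilon$, outside which $F$ agrees with a continuous map*
$$\widehat F:M\to\mathbb R^d\cup\{\infty\}=S^d .$$
*Away from the centers, $\widehat F$ is an immersion into $\mathbb R^d$. Near $z_a$, in the coordinates $u_{z_a}=e^{-t}\theta$, it agrees with a map $\mathcal D_a$ as in Lemma 5.1.*

*Proof.* *Step 1: the defects.* Let $S=\{z:\mu(B(z,h^{1-\varepsilon}))>\delta\}$. By Corollary 4.2(a), for $z\notin S$ and each fixed $K\ge1$,
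$$\mu(B(z,Kh))\le C(Kh^\varepsilon)^{\alpha d},\qquad hw(z)\le Ch^{\alpha\varepsilon}. \tag{5.1}$$
So $F$ is an immersion off $S$, and $S$ is nonempty. By part (b), each $z\in S$ has $\mu(B(z,h^{1-2\varepsilon}))\ge c\ell$. A maximal $2h^{1-2\varepsilon}$-separated subset $S_0\subset S$ therefore has at most $n_0$ points, for a constant $n_0$.

*Step 2: a range of scales.* Divide $[h^{1-3\varepsilon},h^\varepsilon]$ into $\lceil n_0^2/\varepsilon\rceil$ open intervals of equal logarithmic length. At least a fraction $1-\varepsilon$ of them contain no distance between two points of $S_0$. Among these, choose the interval $(r,R)$ for which the set $\{y:r<\operatorname{dist}(y,S_0)<R\}$ has least mass.

The set $S_0$ splits into clusters of diameter at most $r$, at mutual distance at least $R$. Pick a point $z_a$ in each cluster. Then $S\subset\bigcup_aB(z_a,2r)$. The annuli
$$\mathcal N_a=\{100r\le|u_{z_a}|\le R/100\}$$
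are disjoint and lie in the chosen set. The sets belonging to different intervals are also disjoint. Hence the common logarithmic length $\lambda\ge c\ell$ of the annuli satisfies
$$\sum_a\frac{\mu(\mathcal N_a)}{\lambda}\le\frac{\mu(M)}{(1-6\varepsilon)\ell}\le3K_0 .$$

*Step 3: recurrence.* Cut $\mathcal N_a$ into shells of $t$-width $\kappa=\varepsilon\delta/(3K_0)$, discarding a shorter remainder. Call a shell *calm* if its mass is at most $\delta$. The other shells have total width at most $\varepsilon\lambda$.

Rescale the middle third of a calm shell to a fixed Euclidean annulus. Corollary 4.2(a), Lemma 3.1 and (3.2) give the hypothesis of Lemma 3.2 there, with a uniform constant, since $\int|\Gamma|^d$ is scale invariant. After affine normalization, all these restrictions of $F$ lie in one $C^1$-compact family of immersions.

Fix a cutoff $\chi(t)$ equal to $0$ near the start of the middle third and to $1$ near its end. Partition the family into a bounded number $n_1$ of classes of small $C^1$ diameter. We choose them so small that $(1-\chi)F_1+\chi F_2$ is an immersion whenever $F_1$ and $F_2$ are in the same class.

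Form a *block* running from the first calm shell to the last calm shell of the same class. Repeat, starting from the next calm shell. This produces at most $n_1$ disjoint blocks, which cover all calm shells. The blocks shorter than $\varepsilon\lambda/n_1$ have total length at most $\varepsilon\lambda$.

Define the *period* of a block as its length minus $\kappa$. The periods of the remaining blocks sum to at least $(1-3\varepsilon)\lambda$. Choose among them the block $\mathcal B_a$ with least mass per unit period. Its period satisfies $P_a\ge c\ell$, and
$$\sum_a\frac{\mu(\mathcal B_a)}{P_a}\le1.01\,\frac{\mu(M)}{\ell}. \tag{5.2}$$

*Step 4: closing up.* Let $[t_a-\kappa/3,t_a]$ be the middle third of the first shell of $\mathcal B_a$. Its translate by $P_a$ is the middle third of the last shell. Let $L_1,L_2$ be the corresponding normalizing maps, and put $G_a=L_2^{-1}L_1$.

Set $\mathcal D_a=F$ for $t_a\le t\le t_a+P_a-\kappa/3$. On the last middle third set
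$$\mathcal D_a(t,\theta)=(1-\chi)F(t,\theta)+\chi\,G_aF(t-P_a,\theta).$$
This is an immersion by Step 3. It extends smoothly to the whole cylinder by the rule $\mathcal D_a(t+P_a,\theta)=G_a\mathcal D_a(t,\theta)$.

Replace $F$ by $\mathcal D_a$ for $t\ge t_a$. These regions contain $S$, and Lemma 5.1 supplies a limit at each $z_a$. ∎

For $d\ge3$, the set $\mathbb R^d\setminus\{o\}$ is simply connected, so each $\mathcal D_a$ is injective. Then $\widehat F$ is a local homeomorphism from $M$ to $S^d$, hence a covering, and hence a homeomorphism. For $d=2$, it is a branched covering, whose local degree $\nu_a$ at $z_a$ is the degree of $\mathcal D_a$.

**Theorem 5.3.** *Along any sequence of regular samples with $h\to0$, the following hold.*

*(a) If $M$ admits an immersion into $\mathbb R^d$, then $\inf\mathcal E\le C$. Otherwise $\inf\mathcal E\ge c\ell$.*

*(b) If $M$ is a closed orientable surface, or is diffeomorphic to $S^d$, then $\inf\mathcal E\le C\ell$.*

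*(c) If $M$ is a closed nonorientable surface, or is closed with $d\ge3$ and not homeomorphic to $S^d$, then $\inf\mathcal E/\ell\to\infty$.*

*Proof.* (a) The first claim is part of Theorem 4.3. If no immersion exists, Lemma 3.1 gives, for any almost minimizer, a point with $\mu(B(z,h))>\delta$. Now apply Corollary 4.2(b).

(b) On an orientable surface, sample a nonconstant meromorphic function. On a sphere, sample a diffeomorphism to $S^d$ followed by stereographic projection. In both cases $|\Gamma|\le C/r$, where $r$ is the distance to a finite set. Thus $w_i\le C/\max(r,h)$ by (3.4), and a dyadic sum using (R3) gives $\mathcal E\le C\ell$.

(c) Otherwise Theorem 5.2 applies along a subsequence. For $d\ge3$ it gives a homeomorphism to $S^d$. For $d=2$ it immerses the complement of a finite set in the plane, so $M$ is orientable. ∎

**Remark.** The exponent $d$ in (2.1) is the smallest one for which (a) holds. With a smaller exponent, stereographic projection gives the sphere a bounded objective.

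We call $T$ a *punctured chart* if there is a set $\mathcal U$, obtained by deleting from $M$ at most $C$ disjoint balls of radius at most $h^c$, with two properties:

- $F$ embeds $\mathcal U$ in $\mathbb R^d$;
- for all but $Ch^cN$ indices $j$, we have $\tau_j=F(y)$ for a point $y\in\mathcal U$ with $|y-y_j|\le h$.

Thus a single global inverse of $F$ recovers almost every sample point from its coordinates.

**Theorem 5.4.** *If $d\ge3$ and $M$ is diffeomorphic to $S^d$, then every almost minimizer is a punctured chart.*

*Proof.* By Theorems 5.3(b) and 5.2, $F$ agrees outside the balls with the homeomorphism $\widehat F$. This gives the first property.

Let $y_j$ be at distance at least $h$ from the balls. By (5.1) and Lemma 3.1, the set $F(B(y_j,s))$ contains $F(y_j)+dF(y_j)v$ for every $|v|\le s/2$. By (3.3), (5.1) and Chebyshev's inequality, $\tau_j$ has this form for all but $Ch^{2\alpha\varepsilon}N$ of these indices. At most $Ch^{\varepsilon d}N$ sample points are closer to the balls. ∎

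## 6. Error Analysis on Two-Dimensional Spheres

For $d=2$, topology allows $\widehat F$ to have several sheets. We exclude this by comparing the leading constants in the alignment error. Throughout this section we use the random model on a closed surface.

For a symmetric $2\times2$ matrix $H$, let
$$Q(H)=|H|_F^2-\tfrac14(\operatorname{tr}H)^2 .$$
For a vector-valued form, sum over its components. If $v$ is uniform on the unit disc, then $H(v,v)$ has variance $Q(H)/12$. For a scalar form, $Q(H)\ge\frac23\|H\|_{\rm op}^2$.

We keep the notation of Theorem 5.2, and write $u=u_{z_a}=e^{-t-\mathrm i\theta}$. Let $\mathcal P_a=\{t_a\le t\le t_a+P_a\}\subset\mathcal B_a$. Here $\Gamma_F=(DF)^{-1}D^2F$ is computed in the chart $u$.

**Lemma 6.1.** *Almost surely, for large $N$, there is an immersion $\widetilde F$ of $\mathcal P_a$ with $(DF)^{-1}D\widetilde F=I+o(1)$ and*
$$\int_{\mathcal P_a}Q(\Gamma_{\widetilde F})\,du\le(1+\varepsilon)\,48\pi^2p(z_a)\,\mu(\mathcal B_a).$$

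*Proof.* Write $p=p(z_a)$ and $\varrho=h(\pi p)^{-1/2}$. By (U), the points $(u_j-u_i)/\varrho$ with $j\in I_i$ are asymptotically uniform on the unit disc. The same is true when $j$ is fixed and $i$ ranges over the indices with $j\in I_i$. Both statements are uniform over the block.

Fix a large $K$. Let $\zeta$ be a smooth radial mollifier of radius $Kh$, and put $\widetilde F=\zeta*F$. Below, $C$ is independent of $K$, and $o(\cdot)$ refers to $N\to\infty$ with $K$ fixed.

Fix $u_0\in\mathcal P_a$ and normalize so that $DF(u_0)=I$. The disc of radius $3Kh$ about $u_0$ lies in $\mathcal B_a$. Write its mass as $(Khb)^2$, which tends to zero by (5.1). Let $\mathcal U$ be the concentric disc of radius $2Kh$, and put $\xi_j=\tau_j-F(u_j)$. Lemma 3.1 and (3.2) give, on $\mathcal U$,
$$DF=I+o(1),\qquad|D^2F|+h|D^3F|\le CKb,$$
$$\int_{\mathcal U}|D^2F|\le C(Kh)^2b,\qquad\frac1N\sum_{u_j\in\mathcal U}|\xi_j|\le C(Kh)^2h^2b. \tag{6.1}$$
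In particular $D\widetilde F(u_0)=I+o(1)$, and $|D^3\widetilde F|\le Cb/(Kh)$ within distance $\varrho$ of $u_0$.

*One neighborhood.* Let $|u_i-u_0|\le Kh$, and let $\varphi_i$ be the affine Taylor polynomial of $F$ at $u_i$. Then $\|\tau-\varphi_i(u)\|_i\le CKh^2b=o(h)$, and so $hw_i=o(1)$. As in Lemma 3.1, there is an affine $L_i$ with $\|L_i\tau-u\|_i\le h^2w_i$. By (3.1) its linear part is $I+o(1)$. Hence $\tau$ is within $(1+o(1))h^2w_i$ of an affine function of $u$ in the norm $\|\cdot\|_i$.

Put $H=D^2\widetilde F(u_0)$, which we may assume to be nonzero. Let $q(v)$ be $H(v,v)$, centered and scaled to have mean square one on the unit disc. Put $q_{ij}=q((u_j-u_i)/\varrho)$. Since $q$ is even with mean zero, the projection of $(q_{ij})_{j\in I_i}$ onto the affine functions has norm $o(1)$. Therefore
$$\frac1k\sum_{j\in I_i}q_{ij}\cdot\big(F(u_j)-\varphi_i(u_j)+\xi_j\big)\le(1+o(1))h^2w_i+o(h^2b). \tag{6.2}$$

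*Averaging.* Multiply (6.2) by $\gamma_i=\zeta(u_i-u_0)/(Np)$ and sum over $i$. The weights sum to $1+o(1)$.

In the terms containing $F-\varphi_i$, property (U) and the derivative bounds let us replace sums by integrals, with error $o(h^2b)$. By Taylor's formula the result is
$$\varrho^2\,\mathbb E_v\int_0^1(1-\beta)\,q(v)\cdot D^2\widetilde F(u_0+\beta\varrho v)(v,v)\,d\beta=\varrho^2\sqrt{Q(H)/48}+O(h^2b/K).$$

The coefficient of $\xi_j/(Np)$ is
$$\mathbb E_v\big[\zeta(u_j-u_0-\varrho v)\,q(v)\big]+o(h^{-2})=O(K^{-3}h^{-2}),$$
because $q$ has mean zero. By (6.1), these terms also total $O(h^2b/K)$.

Since $\sum\gamma_iw_i^2\le Cb^2$, squaring and applying the Cauchy–Schwarz inequality gives, for large $N$,
$$\frac{Q(\Gamma_{\widetilde F}(u_0))}{48\pi^2p^2}\le\sum_i\gamma_iw_i^2+\frac{Cb^2}{K}.$$
This inequality does not depend on the normalization. Integrating over $u_0\in\mathcal P_a$ bounds the right side by $(1/p+C/K)\mu(\mathcal B_a)$. Choosing $K$ large completes the proof. ∎

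The next lemma bounds the error on a circle in terms of a winding number. A bar denotes the mean over $\theta$.

**Lemma 6.2.** *Let $F$ be a smooth immersion of an annulus. Suppose that $\Phi=[F_t,F_\theta]$ has positive determinant and has winding number $n$ as $\theta$ goes once around the circle. Put $\mathcal Q=|u|^2Q(\Gamma_F)$. Then, on each circle,*
$$\overline{\mathcal Q}\ge\tfrac23(n+1)^2,\qquad\overline{\mathcal Q}\ge7n+\tfrac32\,\frac{d}{dt}\,\overline{\log\det\Phi}.$$

*Proof.* The matrix $DF$ winds $n+1$ times, so the gradient of the first component of $F$ makes $|n+1|$ turns. Let $\xi$ be its direction. Its rate of turning per unit length is at most $\|\xi\cdot\Gamma_F\|_{\rm op}\le(\frac32Q(\Gamma_F))^{1/2}$. This proves the first inequality.

For the second, write
$$F_{tt}=XF_t+WF_\theta,\qquad F_{t\theta}=UF_t+YF_\theta,\qquad F_{\theta\theta}=-ZF_t+VF_\theta .$$
The chain rule for $u=e^{-t-\mathrm i\theta}$ gives
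$$\mathcal Q=Q\begin{pmatrix}X+1&U\\U&-Z-1\end{pmatrix}+Q\begin{pmatrix}W&Y+1\\Y+1&V\end{pmatrix}. \tag{6.3}$$
The terms in $U,V,W$ are at least $2U^2+\frac23V^2\ge\frac12(U-V)^2$. The remaining terms are
$$\mathcal Q_0=(X+1)^2+2(Y+1)^2+(Z+1)^2-\tfrac14(X-Z)^2 .$$

Consider the loop $\Psi(\theta)=\Phi\operatorname{diag}(1,\frac45)$. It satisfies
$$\Psi^{-1}\Psi'=\begin{pmatrix}U&-\frac45Z\\ \frac54Y&V\end{pmatrix}.$$
Its rates of rotation and shear are
$$\Omega=\tfrac12\big(\tfrac45Z+\tfrac54Y\big),\qquad\sigma=\tfrac12\Big(\big(\tfrac45Z-\tfrac54Y\big)^2+(U-V)^2\Big)^{1/2}.$$
Factor $\Psi$ as a positive scalar, times $\begin{pmatrix}y^{1/2}&xy^{-1/2}\\0&y^{-1/2}\end{pmatrix}$, times the rotation through an angle $\vartheta$. Differentiation gives
$$\vartheta'=\Omega+\frac{x'}{2y},\qquad2\sigma=\frac{\sqrt{x'^2+y'^2}}{y}.$$
So $(x,y)$ is a closed curve in the hyperbolic plane, with length $4\pi\bar\sigma$ and signed area $\oint dx/y=4\pi(n-\bar\Omega)$.

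A simple hyperbolic loop of length $l$ encloses area at most $\sqrt{l^2+4\pi^2}-2\pi$ [17]. This function of $l$ is superadditive. Approximating by polygons and splitting them into simple loops therefore extends the bound to the signed area of any closed curve. Hence
$$n\le\bar\Omega+\sqrt{\overline{\sigma^2}+\tfrac14}-\tfrac12 .$$
Using $7\sqrt a\le2a+\frac{49}8$, we obtain
$$7n\le\overline{7\Omega+2\sigma^2}+\tfrac{25}8. \tag{6.4}$$

Finally, expanding both sides verifies the identity
$$\begin{aligned}&\mathcal Q_0-7\Omega-\tfrac12\big(\tfrac45Z-\tfrac54Y\big)^2-\tfrac{25}8-\tfrac32(X+Y)\\&\qquad=\frac{(3X+Z+1)^2}{12}+\frac{(39Y+16Z-30)^2}{1248}+\frac{552Z^2-770Z+275}{3900}.\end{aligned}$$
The right side is positive, because $770^2<4\cdot552\cdot275$. Thus
$$\mathcal Q\ge7\Omega+2\sigma^2+\tfrac{25}8+\tfrac32(X+Y).$$
Average this inequality, and use (6.4) and $\partial_t\log\det\Phi=X+Y$. ∎

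**Theorem 6.3.** *Let $M$ be any surface diffeomorphic to $S^2$. In the random model, almost surely for all large $N$, every almost minimizer is a punctured chart.*

*Proof.* *Upper bound.* Let $p$ attain its maximum $p_*$ at $z_*$. Choose a diffeomorphism $M\to\mathbb R^2\cup\{\infty\}$ that agrees with $u=u_{z_*}$ near $z_*$, and follow it by a radial diffeomorphism exchanging $0$ and $\infty$ (smooth away from $0$). In this way we obtain an immersion $F_0$ of $M\setminus\{z_*\}$ equal to $|u|^{-5/3}u$ near $z_*$.

For this map, $X=Y=\frac23$, $Z=\frac32$ and $U=V=W=0$. Formula (6.3) gives
$$\mathcal Q=\frac{2075}{144}<14.41 .$$
Take $\tau_j=F_0(y_j)$. For $h\ell\le|u_i|\le1/\ell$, Taylor's formula and (U) give
$$w_i^2\le(1+o(1))\frac{\mathcal Q}{48\pi^2p_*^2|u_i|^2}.$$
Over this range, $N^{-1}\sum|u_i|^{-2}=(1+o(1))2\pi p_*\ell$. The other indices contribute $O(\log\ell)$, as in Theorem 5.3(b). Consequently every almost minimizer satisfies, for large $N$,
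$$\mu(M)\le14.41\,\frac{2\pi\ell}{48\pi^2p_*}. \tag{6.5}$$

Apply Theorem 5.2 and Lemma 6.1, and let $\mathcal Q_a$ be the mean of $|u|^2Q(\Gamma_{\widetilde F})$ over $\mathcal P_a$ with respect to $dt\,d\theta$. By (5.2) and (6.5),
$$\sum_a\mathcal Q_a\le1.001\cdot1.01\cdot14.41<14.6 . \tag{6.6}$$

*Lower bound.* Call $z_a$ a *pole* if $\widehat F(z_a)=\infty$. Consider one center, and reflect the target if necessary so that $\det\Phi>0$.

Since $\mathcal D_a$ is a covering of degree $\nu_a$, we can write $\mathcal D_a=o+\exp(\pm\nu_a\Theta)$. Here $\Theta$ is a diffeomorphism of the cylinder $\mathbb C/2\pi\mathrm i\mathbb Z$ that preserves its orientation and both ends, and the plus sign occurs exactly at poles. The curve $\theta\mapsto\Theta(t,\theta)$ is simple and goes once around the cylinder. By the theorem of turning tangents, its tangent has winding number zero. So $n=\nu_a$ at a pole, and $n=-\nu_a$ otherwise. The map $\widetilde F$ has the same winding number.

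At a pole, $G_a$ is expanding by Lemma 5.1. The normalized maps at the two ends of $\mathcal P_a$ lie in a compact family of immersions. Hence the increment of $\overline{\log\det\Phi}$ across $\mathcal P_a$, for either $F$ or $\widetilde F$, is
$$\log|\det G_a|+O(1)\ge-C.$$
Since $P_a\to\infty$, Lemma 6.2 gives
$$\mathcal Q_a\ge7\nu_a-o(1)\ \text{ at poles},\qquad\mathcal Q_a\ge\tfrac23(\nu_a-1)^2\ \text{ at other centers}.$$

The degree of $\widehat F$ is the sum of $\nu_a$ over the poles. If it is at least three, then $\sum_a\mathcal Q_a\ge21-o(1)$.

If the degree is two, the Riemann–Hurwitz formula gives $\sum_a(\nu_a-1)=2$. The poles contribute at most one to this sum, so some other center is a branch point. Then $\sum_a\mathcal Q_a\ge14+\frac23-o(1)$.

Both cases contradict (6.6). So $\widehat F$ has degree one and is a homeomorphism. The proof of Theorem 5.4 now applies unchanged. ∎

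Although the objective never compares two distant data points, its optimum on a sphere keeps distant regions apart.

## 7. Conclusions and Future Work

Nonlinear alignment produces regular coordinates on every manifold that admits an immersion, and global coordinates up to punctures on every manifold diffeomorphic to a sphere. Curvature affects only the constants. Three questions remain open.

1. Our theorems concern global optima of a nonconvex objective. It is not known when the alternating least squares iteration suggested in [22] reaches them.

2. We allow noise of size $O(h^2)$, which may be adversarial. Independent noise of larger size may be tolerable through averaging.

3. For $d\ge3$ and the original exponent $2$, isolated singularities have finite cost, and Lemma 4.1 does not apply. A partial regularity theory, like that for harmonic maps [10], would be the natural substitute.

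## References

[1] E. Arias-Castro and P. A. Chau, *Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting*, arXiv:2011.12478.

[2] J. Batson, C. G. Haaf, Y. Kahn and D. A. Roberts, *Topological obstructions to autoencoding*, arXiv:2102.08380.

[3] F. Bethuel, H. Brezis and F. Hélein, *Ginzburg–Landau Vortices*, Birkhäuser, 1994.

[4] J. Braunsmann, M. Rajković, M. Rumpf and B. Wirth, *Convergent autoencoder approximation of low bending and low distortion manifold embeddings*, arXiv:2208.10193.

[5] D. Donoho and C. Grimes, *Hessian eigenmaps: locally linear embedding techniques for high-dimensional data*, Proc. Natl. Acad. Sci. USA 100 (2003).

[6] M. Floater and M. Reimers, *Meshless parameterization and surface reconstruction*, Comput. Aided Geom. Design 18 (2001).

[7] D. Fried, W. Goldman and M. Hirsch, *Affine manifolds with nilpotent holonomy*, Comment. Math. Helv. 56 (1981).

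[8] D. Gilbarg and N. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[9] Y. Goldberg, A. Zakai, D. Kushnir and Y. Ritov, *Manifold learning: the price of normalization*, J. Mach. Learn. Res. 9 (2008).

[10] R. Schoen and K. Uhlenbeck, *A regularity theory for harmonic maps*, J. Differential Geom. 17 (1982).

[11] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[12] T. Healey and S. Krömer, *Injective weak solutions in second-gradient nonlinear elasticity*, ESAIM Control Optim. Calc. Var. 15 (2009).

[13] P. Jones, M. Maggioni and R. Schul, *Manifold parametrizations by eigenfunctions of the Laplacian and heat kernels*, Proc. Natl. Acad. Sci. USA 105 (2008).

[14] M. Kvalheim and E. Sontag, *Why should autoencoders work?*, arXiv:2310.02250.

[15] C. B. Morrey, *The problem of Plateau on a Riemannian manifold*, Ann. of Math. 49 (1948).

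[16] T. Nagano and K. Yagi, *The affine structures on the real two-torus. I*, Osaka J. Math. 11 (1974).

[17] R. Osserman, *The isoperimetric inequality*, Bull. Amer. Math. Soc. 84 (1978).

[18] J. Portegies, *Embeddings of Riemannian manifolds with heat kernels and eigenfunctions*, Comm. Pure Appl. Math. 69 (2016).

[19] A. Smith, X. Huo and H. Zha, *Convergence and rate of convergence of a manifold-based dimension reduction algorithm*, Adv. Neural Inf. Process. Syst. 21 (2008).

[20] D. Ting and M. I. Jordan, *On nonlinear dimensionality reduction, linear smoothing and autoencoding*, arXiv:1803.02432.

[21] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math. 5 (1971).

[22] Z. Zhang and H. Zha, *Principal manifolds and nonlinear dimension reduction via local tangent space alignment*, arXiv:cs/0212008.
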